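# SOLIS: Independent Samples under Expectation Constraints at One Oracle Call Each

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling under expectation constraints is used to impose fairness, calibration and moment requirements on a probabilistic model. Existing guarantees either concern a single sample or, for $S$ independent samples, multiply $S$ by a power of the inverse accuracy. We show that this factor can be removed. Our method, Single-lOop Lagrangian Independent Sampling (**SOLIS**), draws a point from a tilt of the reference distribution, emits it, and takes one Newton step on the multipliers. For $m$ equality constraints, after $\tilde O(m^2/\varepsilon^2)$ preliminary draws, the *entire infinite output sequence* is within total variation $\varepsilon$ of an i.i.d. sequence from the constrained optimum. The amortized cost is one oracle call per sample, which is optimal. The result extends to inequality constraints whose nonzero multipliers are bounded away from zero. Without that condition, $S$ samples require $mS/\varepsilon^2$ calls up to one logarithmic factor, and that many suffice. As an application, we generate $S$ jointly near-i.i.d. neurons from the optimum of a mean-field network with squared loss on $m$ data points, using $S+\tilde O(m^2/\varepsilon^2)$ particles.

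## 1 Introduction

Requirements on a probabilistic model often concern averages over its samples. A standard way to meet them is to replace the model $\pi$ by the closest distribution that has the required averages [2, 3, 17]. Two examples follow.

In fair Bayesian classification, $\pi$ is a posterior over parameters $x$, and $r_j(x)$ is the rate of positive predictions in group $j$. Statistical parity leads to

$$\min_\mu\ \mathrm{KL}(\mu\|\pi)\quad\text{s.t.}\quad \mathbb E_\mu[r_j-r_0]=0,\quad j=1,\dots,m. \tag{1.1}$$

In mean-field training of a two-layer network, $x$ is a neuron, $\pi$ is the Gaussian induced by weight decay, and $g(x)\in\mathbb R^m$ lists the scaled residuals of the neuron on the training set. The trained network solves [4]

$$\min_\mu\ \mathrm{KL}(\mu\|\pi)+\tfrac12\|\mathbb E_\mu g\|^2. \tag{1.2}$$

In both cases one needs many independent samples, to form an ensemble or a finite network. The solution is an exponential tilt of $\pi$ with an unknown multiplier. An error in that multiplier is shared by all the samples, so it becomes visible once there are enough of them. This leads to the question studied here:

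> *Must each independent constrained sample cost more than one unconstrained sample, or can the constraints be paid for once?*

We determine the answer for the problem

$$\min_\mu\ \mathrm{KL}(\mu\|\pi)\quad\text{s.t.}\quad \mathbb E_\mu h_i\le0\ \ (i\le m_g),\qquad \mathbb E_\mu h_i=0\ \ (m_g<i\le m). \tag{CS}$$

A related design is the FERERO method of Chen, Saif, Shen and Chen [1] for multi-objective learning. It treats constraints that are linear in a vector of objective values, and asks each step to remove a prescribed fraction of the violation. The step is computed from a Gram matrix, and the multipliers are updated once per iteration. Our update on distributions has a similar form, and we show that removing a fraction of about $1/t$ at step $t$ makes the samples jointly almost independent.

**Table 1.** Draws or particles used to obtain $S$ samples with joint total variation error $\varepsilon$. Conditioning factors are omitted, as is the dimension in [4]. The margin $\Delta$ is defined in Assumption 2.

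| Method | Setting | Cost | $S=\infty$ |
|---|---|---|---|
| Primal-dual Langevin [2] | (CS) | one-time marginals only | no |
| Conditioning on an empirical mean [6] | one equality | order $S/\varepsilon$ | no |
| Interacting particles [4] | convex mean-field energy | $O(S/\varepsilon^2)$ | no |
| Interacting particles [4] | weak interaction | $\tilde O(S/\varepsilon)$ | no |
| Estimate, then sample (Proposition 1) | (CS) | $O(mS/\varepsilon^2)$ | no |
| **SOLIS** | equalities, or (1.2) | $S+\tilde O(m^2/\varepsilon^2)$ | **yes** |
| **SOLIS** | (CS) with margin $\Delta$ | $S+\tilde O(m^2/\varepsilon^2+m/\Delta^2)$ | **yes** |

We make three contributions.

- **C1)** We give a single-loop sampler whose infinite output sequence is close to i.i.d. To our knowledge, it is the first for (CS) with an overhead that does not grow with $S$ (Theorem 1).
- **C2)** We show that one call per sample is optimal. We also show that a burn-in of order $m/\varepsilon^2$ is necessary for samplers that emit every subsequent draw (Theorem 2).
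- **C3)** For inequalities without a margin, we determine the complexity up to one logarithm. The overhead is then multiplicative (Theorem 3).

The analysis has three main difficulties.

- **T1)** The squared multiplier error after $t$ draws is of order $m/t$. It is not summable, so adding up per-step divergences fails. We use an exact likelihood identity for the whole trajectory (Lemma 2).
- **T2)** The identity leaves a cubic remainder, and bounding it by its absolute value is too costly. We bound its expectation by the distance being estimated, and solve the resulting inequality (Lemma 3).
- **T3)** The initial multiplier error must be nearly Gaussian in total variation, with a known covariance. A randomized Newton step achieves this (Lemma 4).

## 2 Problem Setup and A Baseline Algorithm

### 2.1 Problem setup and preliminaries

Let $\pi$ be a probability measure on a measurable space $\mathcal X$, and let $h:\mathcal X\to\mathbb R^m$. Define

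$$A(\lambda)=\log\mathbb E_\pi e^{-\lambda^\top h},\qquad \pi_\lambda=e^{-\lambda^\top h-A(\lambda)}\pi,\qquad \Omega=\mathbb R_+^{m_g}\times\mathbb R^{m-m_g}.$$

Write $H(\lambda)=\mathbb E_{\pi_\lambda}h=-\nabla A(\lambda)$ and $\Sigma(\lambda)=\mathrm{Cov}_{\pi_\lambda}(h)=\nabla^2A(\lambda)$.

**Definition 1 (Oracle and accuracy).** A *call* at $\lambda$ returns a fresh sample from $\pi_\lambda$, or a fixed point of $\mathcal X$ if $A(\lambda)=\infty$. Algorithms can evaluate $h$, and they access $\pi$ only through calls. An algorithm is *$(S,\varepsilon)$-accurate* if its outputs satisfy

$$\mathrm{TV}\big(\mathrm{Law}(x_1,\dots,x_S),\,(\mu^*)^{\otimes S}\big)\le\varepsilon,$$

where $\mu^*$ solves (CS).

A call models one run of an unconstrained sampler.

**Assumption 1.** We know $K,D\ge1$ and a compact convex set $\Lambda\subset\Omega$ of diameter at most $D$. The function $A$ is finite on $\Lambda$, and $\Lambda$ contains a minimizer $\lambda^*$ of $A$ over $\Omega$. For all $\lambda\in\Lambda$:

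1. (Nondegeneracy) $\Sigma(\lambda)\succeq I$.
2. (Subexponential features) $\|u^\top(h-H(\lambda))\|_{L^p(\pi_\lambda)}\le Kp$ for all unit vectors $u$ and all $p\ge2$.

The first condition is uniform linear independence, after rescaling. The second holds for bounded features, and for Lipschitz features under a Poincaré inequality.

Optimality of $\lambda^*$ makes $\pi_{\lambda^*}$ feasible, with $\lambda_i^*H_i(\lambda^*)=0$ for all $i$. Every feasible $\mu$ then satisfies $\mathrm{KL}(\mu\|\pi)\ge\mathrm{KL}(\mu\|\pi_{\lambda^*})+\mathrm{KL}(\pi_{\lambda^*}\|\pi)$. Hence $\mu^*=\pi_{\lambda^*}$.

**Assumption 2 (Margin).** We know $\Delta\in(0,1]$ such that, for each $i\le m_g$, either $\lambda_i^*=0$ or $\lambda_i^*\ge\Delta$.

With only equality constraints this is vacuous, and we take $\Delta=1$.

We write $a\lesssim b$ if $a\le Cb$, where $C$ is bounded by a fixed polynomial in $K$. In our results, $\tilde O$ also hides polylogarithmic factors in $D,m,1/\varepsilon,1/\Delta$. It never hides dependence on $S$.

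### 2.2 Find the constraint-guided direction

Consider equality constraints. Replacing $\pi_\lambda$ by $(1+d)\pi_\lambda$, where $\mathbb E d=0$, changes $H$ by $\mathbb E[dh]$. To first order, it changes the objective by $-\lambda^\top\mathbb E[dh]$. The analogue of the subprogram of [1] is therefore

$$\min_d\ -\lambda^\top\mathbb E[dh]+\tfrac12\mathbb E d^2\quad\text{s.t.}\quad \mathbb E[dh]+c\,H(\lambda)=0. \tag{2.1}$$

Its solution is $d=-w^\top(h-H(\lambda))$ with $w=c\,\Sigma(\lambda)^{-1}H(\lambda)$. To first order, this is the update $\lambda\mapsto\lambda+w$.

A Gaussian example suggests the value of $c$. Take $\pi=\mathcal N(\theta,1)$ and $h(x)=x$, and suppose the error $v=\lambda-\lambda^*$ has law $\mathcal N(0,1/t)$. A call returns $x\sim\mathcal N(-v,1)$. The updated error $v+x/(t+1)$ has law $\mathcal N(0,1/(t+1))$ and is *independent of $x$*. So with this gain, the emitted sample carries no information about the next one.

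### 2.3 A baseline algorithm

The usual approach estimates the multiplier and then freezes it. The next two statements are standard, and Appendix A proves them for completeness.

**Lemma 1.** Under Assumption 1, for $s\in(0,1]$ and $p\ge2$, one can compute $\bar\lambda\in\Lambda$ with $(\mathbb E\|\bar\lambda-\lambda^*\|^p)^{1/p}\le s$ using $\lesssim p^3m/s^2+\log(2D/s)$ calls.

**Proposition 1.** Under Assumption 1, there is an $(S,\varepsilon)$-accurate algorithm that uses $\lesssim mS/\varepsilon^2+\log D$ calls.

No frozen multiplier $\bar\lambda\ne\lambda^*$ works for $S=\infty$, because the empirical mean of $h$ converges to the wrong limit.

## 3 An Efficient Single-loop Algorithm

### 3.1 The algorithm and its guarantee

In the step from (2.1), we replace $H$ by one observation and $\Sigma/c$ by the accumulated Gram matrix.

> **Algorithm 1 (SOLIS).** Input: $n,\varepsilon,\Delta$.
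>
> 1. Compute $\bar\lambda$ by Lemma 1, with $p=2+\log(2/\varepsilon)$ and $s=\min\{\sqrt{m/n},\Delta/6\}$.
> 2. Delete each inequality with $\bar\lambda_i<\Delta/2$, and fix its multiplier at zero. From now on, $h$ and $\bar\lambda$ denote the remaining coordinates.
> 3. Draw two independent batches of size $n$ from $\pi_{\bar\lambda}$. Let $G$ be the average of $hh^\top$ over the first batch, and $\bar h$ the average of $h$ over the second. If $G\not\succeq I/2$, set $G=I$.
> 4. Draw $z\sim\mathcal N(0,I)$. Set $P_1=nG/2$ and $\lambda_1=\bar\lambda+G^{-1}\bar h+(nG)^{-1/2}z$.
> 5. For $t=1,2,\dots$, draw $x_t\sim\pi_{\lambda_t}$, **emit $x_t$**, set $h_t=h(x_t)$, and update
> $$P_{t+1}=P_t+h_th_t^\top,\qquad \lambda_{t+1}=\lambda_t+P_{t+1}^{-1}h_t. \tag{3.1}$$

We call Steps 1–4 the *burn-in*. By the Sherman–Morrison formula, each later update takes $O(m^2)$ arithmetic operations.

> **Theorem 1 (An almost i.i.d. infinite stream).** Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1/2)$. For a suitable $n=\tilde O(m^2/\varepsilon^2)$, the burn-in of Algorithm 1 uses
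> $$N_0=\tilde O\big(m^2/\varepsilon^2+m/\Delta^2\big)$$
> calls, and
> $$\mathrm{TV}\big(\mathrm{Law}(x_1,x_2,\dots),\ (\mu^*)^{\otimes\infty}\big)\le\varepsilon.$$
> With probability at least $1-\varepsilon$, all calls are made within distance $1$ of $\Lambda$.

The theorem rests on three lemmas, proved in Appendix B. In them, $h$ consists of the equalities and the inequalities with $\lambda_i^*>0$, so $\mathbb E_{\mu^*}h=0$. Put

$$v_t=\lambda_t-\lambda^*,\qquad \psi(v)=\log\mathbb E_{\mu^*}e^{-v^\top h},$$

and let $\phi_t$ be the density of $\mathcal N(0,P_t^{-1})$. The density of $\pi_{\lambda^*+v}$ with respect to $\mu^*$ is $e^{-v^\top h-\psi(v)}$.

**Lemma 2 (Likelihood identity).** Let $u_t=h_t^\top P_{t+1}^{-1}h_t\in[0,1)$. Whenever $\psi(v_t)<\infty$,

$$\log\frac{\phi_t(v_t)\,e^{-v_t^\top h_t-\psi(v_t)}}{\phi_{t+1}(v_{t+1})}=\tfrac12(v_t^\top h_t)^2-\psi(v_t)+\tfrac12\big(u_t+\log(1-u_t)\big).$$

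The linear term has cancelled exactly, and the last term is nonpositive. The remaining two terms cancel to second order in conditional expectation. What is left is summable in $t$.

**Lemma 3 (The stream).** Let $n\ge150$ and $\delta=m(\log n)^{5/2}/\sqrt n$. Run Step 5 from a fixed $P_1\succeq nI/4$ and from $v_1\sim\mathcal N(0,P_1^{-1})$. Then

$$\mathrm{TV}\big(\mathrm{Law}(x_1,x_2,\dots),(\mu^*)^{\otimes\infty}\big)\lesssim\delta,\qquad \mathbb P\big(\sup_t\|v_t\|>1\big)\lesssim\delta.$$

**Lemma 4 (The initialization).** If $\mathbb E\|\bar\lambda-\lambda^*\|^2\le m/n$, then Steps 3–4 give

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(v_1\mid\bar\lambda,\text{first batch}),\ \mathcal N(0,P_1^{-1})\big)\lesssim m/\sqrt n.$$

### 3.2 Lower bounds

Call a sampler *pass-through with burn-in $n$* if, after at most $n$ calls, it emits every oracle response unchanged. Algorithm 1 is of this form. Below, $c$ and $\varepsilon_0$ are positive absolute constants. Both theorems are proved in Appendix C.

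> **Theorem 2 (Equality constraints).** Let $\varepsilon\le\varepsilon_0$. Consider instances with $m$ equalities that satisfy Assumption 1 with $K=1$ and $D=2\sqrt{m/\varepsilon}$.
>
> (a) Every $(S,\varepsilon)$-accurate algorithm needs at least $S$ calls in the worst case.
>
> (b) Every $(\infty,\varepsilon)$-accurate pass-through sampler has burn-in at least $cm/\varepsilon^2$.

> **Theorem 3 (Inequalities without a margin).** Let $\varepsilon\le\varepsilon_0$ and $m,S\ge1$. Consider instances with $m$ inequalities that satisfy Assumption 1 with $K=4$ and $D=\sqrt m$. Every $(S,\varepsilon)$-accurate algorithm needs at least
> $$\frac{c\,mS}{\varepsilon^2\log(m/\varepsilon)}$$
> calls in the worst case. On some instance it needs at least $c\,mS/(\varepsilon\log(m/\varepsilon))$ calls in expectation.

Thus, as $S\to\infty$, the optimal worst-case number of calls per sample is exactly $1$ with a margin. Without a margin it is $m/\varepsilon^2$, up to a factor $O(\log(m/\varepsilon))$.

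## 4 Related Works

**Constrained sampling.** Problem (CS) is Csiszár's information projection [17]. Liu, Tong and Liu [3] study primal-dual and constraint-controlled gradient flows for it. Chamon, Karimi and Korba [2] give a single-particle Langevin method. Their bounds concern the laws of individual iterates and do not control the joint law. Moment guided diffusion [7] also uses a Gram matrix to enforce moments, within an interacting particle system.

**Conditioning and propagation of chaos.** Diaconis and Freedman [6] show that $S$ of $N$ variables conditioned on their sum are at distance of order $S/N$ from a product law. Lacker [5] and Kook et al. [4] obtain that rate for weakly interacting particles, and [4] obtains $\sqrt{S/N}$ for convex energies. These bounds allow only a small fraction of the particles to be kept. Theorem 1 keeps a fraction tending to one.

**High-accuracy sampling.** Unconstrained samplers can have polylogarithmic dependence on accuracy, with exact [10] or stochastic [8] queries. Bernoulli factories give exact samples with prescribed marginals [9]. These works concern the cost of one sample, and the first two can implement our oracle.

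**Recursive estimation.** The recursion (3.1) is not new. It is the online Newton step of Hazan, Agarwal and Kale [11], and is closely related to efficient stochastic approximation [12]. The algebra in Lemma 2 is that of the regret analysis in [11]. The Gaussian example in Section 2.2 is the classical independence of recursive residuals [13]; see [14] for an asymptotic analogue. Our contribution is the total variation bound over an infinite horizon for general exponential tilts, and its consequences for sampling. Theorem 3 uses the moment-matching method of [15, 16].

## 5 Applications

**Corollary 1 (Approximate oracles).** Under Assumptions 1 and 2, suppose that every $\pi_\lambda$ with $\mathrm{dist}(\lambda,\Lambda)\le1$ can be sampled to total variation $\eta$ at cost $Q(\eta)$. Then $(S,3\varepsilon)$-accuracy costs at most $(S+N_0)\,Q(\varepsilon/(S+N_0))$.

*Proof.* Couple each approximate call with the exact call. The two runs agree unless a coupling fails or the exact run leaves the stated region. These events contribute at most $\varepsilon$ each. Now apply Theorem 1. ∎

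For the samplers in [10], $Q$ is polylogarithmic in $1/\eta$. Constrained sampling then has the amortized gradient cost of the unconstrained sampler, up to logarithms.

**Corollary 2 (Mean-field networks).** Suppose $\|g\|\le R$, and let $\mu^*$ solve (1.2). After $\mathrm{poly}(R+1)\cdot\tilde O(m^2/\varepsilon^2)$ draws from measures proportional to $e^{-\lambda^\top g}\pi$, one further draw per output yields a sequence within total variation $\varepsilon$ of $(\mu^*)^{\otimes\infty}$.

*Proof.* Use the reference measure $\pi\otimes\mathcal N(0,I_m)$ and equality constraints with $h(x,y)=g(x)+y$. Its tilts are $\nu_\lambda\otimes\mathcal N(-\lambda,I)$, where $\nu_\lambda\propto e^{-\lambda^\top g}\pi$. The optimal multiplier satisfies $\lambda^*=\mathbb E_{\nu_{\lambda^*}}g$. Assumption 1 holds on the ball of radius $R$, with $K=R+1$.

For every $\mu$, we have $\frac12\|\mathbb E_\mu g\|^2\ge\lambda^{*\top}\mathbb E_\mu g-\frac12\|\lambda^*\|^2$, with equality at $\nu_{\lambda^*}$. That measure is also the unique minimizer of $\mathrm{KL}(\mu\|\pi)+\lambda^{*\top}\mathbb E_\mu g$. So it solves (1.2). Apply Theorem 1 and discard the $y$-coordinates. ∎

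## 6 Conclusions

Under nondegeneracy and a margin, expectation constraints add only a fixed number of calls to the cost of generating any number of almost independent samples. A single-loop Newton update achieves this by cancelling, to leading order, the dependence created by the shared multiplier error. Without a margin, inequality constraints force a multiplicative overhead.

## Limitations

The guarantee concerns the unconditional law of the emitted samples. It is not a guarantee conditional on the multipliers. For pass-through samplers, the burn-in is optimal in $\varepsilon$ up to logarithms, but we leave a gap between $m$ and $m^2$. The lower bounds are for the oracle in Definition 1. Corollary 2 depends on $m$ and covers only the squared loss, whereas [4] treats general convex energies. We have not optimized the dependence on $K$, and we report no experiments.

---

# Appendix

## A Notations and Auxiliary Lemmas

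For a random vector, $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. For matrices and tensors, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We use three standard facts, valid for $p\ge2$; see [18].

- **(F1)** For i.i.d. vectors in a Euclidean space, $\|\sum_{i\le k}(Y_i-\mathbb EY_i)\|_{L^p}\le2\sqrt{pk}\,\|Y_1\|_{L^p}$. This follows from symmetrization and the Kahane–Khintchine inequality.
- **(F2)** A cubic polynomial $F$ of a Gaussian vector satisfies $\|F\|_{L^p}\le p^{3/2}\|F\|_{L^2}$, by hypercontractivity.
- **(F3)** $\mathbb P(\|Y\|>e\|Y\|_{L^p})\le e^{-p}$, by Markov's inequality.

By Minkowski's inequality, Assumption 1 gives $\|h-H(\lambda)\|_{L^p(\pi_\lambda)}\le Kp\sqrt m$ on $\Lambda$.

**Proof of Lemma 1.** Put $\gamma=1/(4K^2)$. On $\Lambda$ we have $I\preceq\Sigma(\lambda)\preceq I/\gamma$. Hence $\lambda\mapsto\Pi_\Lambda(\lambda+\gamma H(\lambda))$ is a $(1-\gamma)$-contraction with fixed point $\lambda^*$.

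Set $\kappa=2Kp^{3/2}\sqrt m$, $B=16\kappa^2/s^2$ and $J=\lceil\gamma^{-1}\log(2D/s)\rceil$. Run $J$ iterations from any point of $\Lambda$. In the iteration that is followed by $j$ others, replace $H$ by an average of $\lceil B(1-\gamma)^j\rceil$ samples. By (F1), the final $L^p$ error is at most

$$(1-\gamma)^JD+\frac{\gamma\kappa}{\sqrt B}\sum_{j\ge0}(1-\gamma)^{j/2}\le\frac s2+\frac{2\kappa}{\sqrt B}=s.$$

The number of calls is at most $B/\gamma+J$. ∎

**Proof of Proposition 1.** Apply Lemma 1 with $p=2$ and $s=\varepsilon/(K\sqrt S)$, and then draw $S$ samples from $\pi_{\bar\lambda}$. Since $\nabla^2A\preceq4K^2I$ on $\Lambda$, we have $\mathrm{KL}(\pi_{\bar\lambda}\|\mu^*)\le2K^2\|\bar\lambda-\lambda^*\|^2$. Pinsker's inequality bounds the joint error by $K\sqrt S\,\mathbb E\|\bar\lambda-\lambda^*\|\le\varepsilon$. ∎

In the next lemma and in Appendix B, $h$ is restricted as in Section 3.1. Its dimension is at most $m$, it has mean zero under $\mu^*$, and $\Sigma_*:=\mathbb E_{\mu^*}hh^\top\succeq I$. Write $\mathbb E_v$ for expectation under $\pi_{\lambda^*+v}$, and set

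$$r_0=\frac1{12K},\qquad T(v)=-\tfrac13\mathbb E_{\mu^*}(v^\top h)^3.$$

**Lemma 5 (Local estimates).** Parts (a)–(c) hold for $\|v\|\le r_0$.

(a) $\mathbb E_v(u^\top h)^4\lesssim1$ for every unit vector $u$.

(b) $\|\mathbb E_vh+\Sigma_*v\|\lesssim\|v\|^2$ and $\|\mathbb E_vhh^\top-\Sigma_*\|\lesssim\|v\|$.

(c) $\big|\frac12\mathbb E_v(v^\top h)^2-\psi(v)-T(v)\big|\lesssim\|v\|^4$.

(d) If $V$ is a centered Gaussian with covariance at most $\sigma^2I$, then $\|T(V)\|_{L^2}\lesssim m\sigma^3$.

*Proof.* Jensen's inequality gives $\psi\ge0$. Expanding the exponential gives

$$\mathbb E_{\mu^*}e^{2|v^\top h|}\le\sum_{k\ge0}(2eKr_0)^k\le2.$$

So the density of $\pi_{\lambda^*+v}$ has $L^2(\mu^*)$ norm at most $\sqrt2$, and Cauchy–Schwarz proves (a).

Up to sign, the derivatives of $\psi$ are cumulants. By (a) and Hölder's inequality, $\|\nabla^k\psi(v)\|\lesssim1$ for $1\le k\le4$. Part (b) follows by Taylor expansion of $\mathbb E_vh=-\nabla\psi(v)$ and $\mathbb E_vhh^\top=\nabla^2\psi(v)+\nabla\psi(v)\nabla\psi(v)^\top$.

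For (c), let $a(s)=\psi(sv)$. Then $a(0)=a'(0)=0$ and $\mathbb E_v(v^\top h)^2=a''(1)+a'(1)^2$. We have $a'(1)^2\lesssim\|v\|^4$. By Taylor's theorem, $a''(1)/2-a(1)$ equals $a'''(0)/3=T(v)$ up to an error $\lesssim\|v\|^4$.

For (d), note that $\mathbb ET(V)=0$ and that $\|\nabla T(v)\|\lesssim\|v\|^2$ for all $v$. The Gaussian Poincaré inequality gives $\mathbb ET(V)^2\lesssim\sigma^2\,\mathbb E\|V\|^4\le3m^2\sigma^6$. ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 2

From (3.1),

$$v_{t+1}^\top P_{t+1}v_{t+1}=v_t^\top P_tv_t+(v_t^\top h_t)^2+2v_t^\top h_t+u_t,\qquad \det P_t=(1-u_t)\det P_{t+1}.$$

Therefore

$$\log\frac{\phi_t(v_t)}{\phi_{t+1}(v_{t+1})}=\tfrac12\log(1-u_t)+\tfrac12(v_t^\top h_t)^2+v_t^\top h_t+\tfrac12u_t.$$

Subtracting $v_t^\top h_t+\psi(v_t)$ gives the claim. ∎

### B.2 Proof of Lemma 3

We may assume that $\delta$ is below a sufficiently small inverse polynomial in $K$, since otherwise the claim is trivial.

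Fix a finite horizon $S$. We work on the space of tuples $(v_1,x_1,\dots,x_S)$. All integrals are with respect to Lebesgue measure times $(\mu^*)^{\otimes S}$. The recursion (3.1) defines $v_t$ and $P_t$ as functions on this space.

**Step 1: reference laws.** For $t\le S+1$, put $q_t=\phi_t(v_t)$. Once the $x$'s are fixed, $P_t$ does not depend on $v_1$, and $v_t$ is a translate of $v_1$. Hence $q_t$ is a probability density. Under $q_t$, the $x$'s are i.i.d. with law $\mu^*$, and conditionally on them $v_t\sim\mathcal N(0,P_t^{-1})$.

Let $n_t=n+t-1$ and $p_t=3\log n_t$. Apply (F1) in the Frobenius norm, and then (F3). With $q_t$-probability at least $1-e^{-p_t}$,

$$\Big\|\sum_{i<t}(h_ih_i^\top-\Sigma_*)\Big\|_F\le8eK^2m\,p_t^{5/2}\sqrt{n_t}\le n_t/8.$$

The last inequality holds because $\delta$ is small and $(\log y)^{5/2}/\sqrt y$ decreases for $y\ge150$. On this event, $P_t\succeq n_tI/8$.

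Define the symmetric sets

$$\mathcal V_t=\{v:\ \|v\|\le\rho_t,\ |T(v)|\le b_t\},\qquad \rho_t^2=\frac{Cmp_t}{n_t},\quad b_t=Cm\Big(\frac{p_t}{n_t}\Big)^{3/2},$$

where $C$ is a sufficiently large polynomial in $K$. Given $P_t\succeq n_tI/8$, we have $\|v_t\|_{L^{p_t}}\le\sqrt{8mp_t/n_t}$. Together with Lemma 5(d), (F2) and (F3), this gives $q_t(v_t\notin\mathcal V_t)\le3n_t^{-3}$. Also $\rho_t\le r_0$, since $\delta$ is small. Summing over $t$ gives, uniformly in $S$,

$$\sum_tq_t(v_t\notin\mathcal V_t)\le\frac1n,\qquad \sum_tb_t\lesssim\delta,\qquad \sum_t\rho_t^4\lesssim\delta^2. \tag{B.1}$$

**Step 2: the stopped law.** Let $\tau$ be the first $t\le S$ with $v_t\notin\mathcal V_t$, and let $\tau=S+1$ if there is none. On $E_j=\{\tau\ge j\}$, define

$$f_j=\phi_1(v_1)\prod_{t<j}e^{-v_t^\top h_t-\psi(v_t)}.$$

For $j\le S+1$, define $d_j\ge0$ by

$$d_j^2=2-2\int_{E_j}\sqrt{f_jq_j}=\int\big(\sqrt{f_j\mathbf 1_{E_j}}-\sqrt{q_j}\big)^2+\Big(1-\int_{E_j}f_j\Big).$$

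Both terms on the right are nonnegative. Using Cauchy–Schwarz for the second bound below, we obtain

$$1-\int_{E_j}f_j\le d_j^2,\qquad \int|f_j\mathbf 1_{E_j}-q_j|\le2d_j. \tag{B.2}$$

Fix $j$, and let $\sigma=\min\{\tau,j\}$. Then $f_\sigma$ is a probability density. It describes the process that follows the algorithm for $t<\sigma$ and draws from $\mu^*$ afterwards. By Lemma 2 and the inequality $u+\log(1-u)\le0$,

$$\log\frac{f_\sigma}{q_\sigma}\le W:=\sum_{t<\sigma}\Big(\tfrac12(v_t^\top h_t)^2-\psi(v_t)\Big).$$

Consequently,

$$\int\sqrt{f_\sigma q_\sigma}\ \ge\ \mathbb E_{f_\sigma}e^{-W/2}\ \ge\ 1-\tfrac12\mathbb E_{f_\sigma}W.$$

The part of this integral over $E_j$ equals $1-d_j^2/2$. On the complement of $E_j$, the mass of $f_\sigma$ is at most $d_j^2$ by (B.2). The mass of $q_\sigma$ there is $\sum_{t<j}q_t(\tau=t)$, which is at most $1/n$ by (B.1). By Cauchy–Schwarz, the complement contributes at most $d_j/\sqrt n$. Thus

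$$d_j^2\le\mathbb E_{f_\sigma}W+2d_j/\sqrt n. \tag{B.3}$$

**Step 3: the cubic term.** The event $\{\tau>t\}=E_t\cap\{v_t\in\mathcal V_t\}$ is determined before $x_t$ is drawn. Integrating out $x_t$ and applying Lemma 5(c) gives

$$\mathbb E_{f_\sigma}W\le\sum_{t<j}\Big(\int_{E_t}f_t\,T(v_t)\mathbf 1\{v_t\in\mathcal V_t\}+C'\rho_t^4\Big),\qquad C'\lesssim1.$$

The function $T\mathbf 1_{\mathcal V_t}$ is odd and bounded by $b_t$. Under $q_t$ the law of $v_t$ is symmetric, so this function has mean zero. By (B.2), the integral above is therefore at most $2b_td_t$.

Let $d=\max_{j\le S+1}d_j$. Then (B.1) and (B.3) give $d^2\lesssim\delta d+\delta^2$. Hence $d\lesssim\delta$, uniformly in $S$.

**Step 4: conclusion.** On $E_{S+1}$, the law of the actual algorithm has density $f_{S+1}$. For any measurable set $B$ of output sequences, (B.2) gives

$$\mathbb P\big((x_1,\dots,x_S)\in B\big)\ge(\mu^*)^{\otimes S}(B)-2d.$$

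So the total variation distance at horizon $S$ is at most $2d$. Moreover, $\mathbb P(\max_{t\le S}\|v_t\|>r_0)\le d^2$. The distance between two laws of infinite sequences is the supremum of the distances between their finite-dimensional marginals. Letting $S\to\infty$ proves both claims. ∎

### B.3 Proof of Lemma 4

We may assume $m\le\sqrt n$. Put $\bar v=\bar\lambda-\lambda^*$. Since $\mathbb P(\|\bar v\|>r_0)\lesssim m/n$, we may condition on a value with $\|\bar v\|\le r_0$.

Let $\bar H$ and $\bar\Sigma$ be the mean and covariance of $h$ under $\pi_{\bar\lambda}$, and put $\bar G=\bar\Sigma+\bar H\bar H^\top$. In this proof, $G$ denotes the batch average before the reset in Step 3. Lemma 5(a) gives

$$\mathbb E\|G-\bar G\|_F^2\lesssim m^2/n,\qquad \mathbb E\|(G-\bar G)\bar v\|^2\lesssim m\|\bar v\|^2/n. \tag{B.4}$$

By Lemma 5(b) and Markov's inequality, the reset has probability $\lesssim m/\sqrt n+\|\bar v\|$. Now condition on a first batch with $G\succeq I/2$. Then

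$$(nG)^{1/2}v_1=\beta+\sum_{i=1}^n\xi_i+z,\qquad \beta=\sqrt n\,G^{-1/2}(G\bar v+\bar H).$$

Here the $\xi_i$ are independent copies of $(nG)^{-1/2}(h-\bar H)$, coming from the second batch. We must compare this vector with $\mathcal N(0,2I)$.

**Replacing the summands.** Replace the $\xi_i$, one at a time, by centered Gaussians $\zeta_i$ with the same covariance. Each replacement costs at most $\mathrm{TV}(\xi_1+z,\zeta_1+z)$.

Let $\phi$ be the standard Gaussian density, and expand $\phi(\cdot-a)$ to third order in $a$. The remainder has $L^1$ norm at most $\|a\|^4$. After averaging over $a=\xi_1$ and over $a=\zeta_1$, the terms of order at most two agree, and the Gaussian third-order term vanishes.

For a symmetric 3-tensor $M$, orthogonality of Hermite polynomials gives $\|\langle\nabla^3\phi,M\rangle\|_{L^1}\le\sqrt6\,\|M\|_F$. Also $\|M\|_F\le m\|M\|$, because there are at most $m^2$ fibers $M_{ij\cdot}$ and each has norm at most $\|M\|$. By Lemma 5(a), the $n$ replacements together cost at most

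$$n\Big(m\|\mathbb E\xi_1^{\otimes3}\|+\mathbb E\|\xi_1\|^4+\mathbb E\|\zeta_1\|^4\Big)\lesssim\frac m{\sqrt n}+\frac{m^2}n\lesssim\frac m{\sqrt n}.$$

**Comparing the Gaussians.** The resulting law is $\mathcal N(\beta,I+\Gamma)$, where $\Gamma=G^{-1/2}\bar\Sigma G^{-1/2}$. Apply Pinsker's inequality, using $y-1-\log y\le(y-1)^2$ for $y\ge1/2$. The distance to $\mathcal N(0,2I)$ is at most $\|\beta\|+\|\Gamma-I\|_F$. By Lemma 5(b),

$$\|\beta\|\lesssim\sqrt n\big(\|(G-\bar G)\bar v\|+\|\bar v\|^2\big),\qquad \|\Gamma-I\|_F\lesssim\|G-\bar G\|_F+\|\bar v\|^2.$$

Average over the first batch using (B.4). The sum of all the errors is

$$\lesssim m/\sqrt n+\sqrt m\,\|\bar v\|+\sqrt n\,\|\bar v\|^2.$$

Since $\mathbb E\|\bar v\|^2\le m/n$, its expectation is $\lesssim m/\sqrt n$. ∎

### B.4 Proof of Theorem 1

By Lemma 1 and (F3), we have $\|\bar\lambda-\lambda^*\|\le es<\Delta/2$ with probability at least $1-\varepsilon/2$. On this event, Step 2 retains exactly the equalities and the inequalities with $\lambda_i^*>0$. The calls in Step 3 are then made within distance $1/2$ of $\lambda^*$.

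It therefore suffices, at a cost of $\varepsilon/2$, to analyze the version of the algorithm that is given the correct index set. Its restricted estimate satisfies $\mathbb E\|\bar\lambda-\lambda^*\|^2\le m/n$, and $P_1\succeq nI/4$ always holds. Apply Lemma 4, and then apply Lemma 3 conditionally on $\bar\lambda$ and the first batch. Both the total variation error and the probability that some $\|v_t\|$ exceeds $1$ are $\lesssim m(\log n)^{5/2}/\sqrt n$.

A choice $n=\tilde O(m^2/\varepsilon^2)$ makes these at most $\varepsilon/2$. By Lemma 1, the burn-in uses $2n+\tilde O(n+m/\Delta^2)$ calls. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

**(a)** Let $\mathcal X=\mathbb R^m\times[M^2]$ and $h(x,y)=x$. Take $\pi=\mathcal N(0,I)\otimes\mathrm{Unif}(U)$, where $U$ is a uniformly random subset of $[M^2]$ of size $M$. Then $\mu^*=\pi$, and we may take $\Lambda=\{0\}$.

Consider the event that the $S$ output labels are distinct and all lie in $U$. Under the target, its probability tends to $1$ as $M\to\infty$. An algorithm with fewer than $S$ calls must guess an unseen element of $U$ to achieve it. This succeeds with probability at most $SM/(M^2-S)$, which tends to $0$.

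**(b)** Let $h(x)=x$ and $\pi=\mathcal N(\theta,I_m)$, so that $\lambda^*=\theta$ and $\mu^*=\mathcal N(0,I)$. Let $\Lambda$ be the ball of radius $\sqrt{m/\varepsilon}$. Draw $\theta\sim\mathcal N(0,I)$. It lies in $\Lambda$ with probability at least $1-\varepsilon$. So the output law, averaged over $\theta$, is within $2\varepsilon$ of the target.

Suppose the burn-in is at most $n$, where $n\ge1$. Given the history after $j$ calls, the posterior of $\theta$ is Gaussian with covariance $I/(j+1)$. The next response is therefore Gaussian with covariance $(1+\frac1{j+1})I$, whichever multiplier is chosen.

Among translates of a Gaussian, the centered one gives the most mass to each centered ball. Hence, for $t\le n$, the conditional law of $\|x_t\|^2$ stochastically dominates $(1+\frac1{2n})\chi_m^2$. By sequential coupling, $\sum_{t\le n}\|x_t\|^2$ dominates $(1+\frac1{2n})\chi_k^2$, where $k=mn$. Under the target this sum is $\chi_k^2$. Testing whether it exceeds $k$ gives

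$$2\varepsilon\ge\mathbb P\Big(k-\frac k{2n+1}<\chi_k^2\le k\Big).$$

The interval has length at least $m/3$. The density of $\chi_k^2$ on $[k-\sqrt k/3,\,k]$ is at least an absolute constant times $k^{-1/2}$. Thus $2\varepsilon\ge c'\min\{1,\sqrt{m/n}\}$ for an absolute $c'>0$, which proves (b). ∎

### C.2 Proof of Theorem 3

**The instances.** Let $\mathcal X=\{\pm1\}^m$, $h(x)=2x$ and $\Lambda=[0,1/4]^m$. For $t\in[-1/4,1/4]^m$, let $\pi$ have independent coordinates with means $t_i$. Under $\pi_\lambda$, the means are $\tanh(\operatorname{artanh}t_i-2\lambda_i)$. Assumption 1 holds with $K=4$, by a direct variance computation and Hoeffding's inequality. The solution $\mu^*$ has independent coordinates with means $\min\{t_i,0\}$.

**Two priors.** We use the following consequence of Bernstein's theorem on polynomial approximation of $|t|$; see [15] and [16, Lemma 1]. There is an absolute $c_0>0$ such that, for each $k\ge1$, some two probability measures on $[-1,1]$ have equal moments up to order $k$, while their means of $|t|$ differ by at least $c_0/k$. By mixing one measure with the other, we can make the difference exactly $c_0/k$.

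Set

$$k=\lceil\log(m/\varepsilon)\rceil,\qquad a=\frac{200\,k\varepsilon}{c_0\sqrt{mS}},\qquad \rho=e^4a.$$

For small $\varepsilon_0$ we have $\rho\le1/2$, for all $m$ and $S$. Rescale the two measures to $[-a,a]$, and call them $\nu_0$ and $\nu_1$. Since $\min\{t,0\}=(t-|t|)/2$, the numbers $w_j=\mathbb E_{\nu_j}\min\{t,0\}$ satisfy

$$\sqrt{mS}\,|w_0-w_1|=100\varepsilon. \tag{C.1}$$

Suppose that an $(S,\varepsilon)$-accurate algorithm always makes at most $n\le k/\rho^2$ calls. We derive a contradiction.

**The algorithm cannot distinguish the priors.** Fix the algorithm's internal randomness, an event on its output, and all parameters except $t_i$. The probability $F(t_i)$ of the event is a finite sum, over transcripts, of products of response probabilities.

This expression is holomorphic on a neighborhood of the complex disc $|t_i|\le\rho$. To bound it, write $\operatorname{artanh}t_i-2\lambda_i=\alpha+\mathrm iy$, where $|y|\le1.1\rho$. At each call, the absolute values of the two probabilities for coordinate $i$ sum to

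$$\frac{\cosh\alpha}{|\cosh(\alpha+\mathrm iy)|}\le\frac1{\cos y}\le e^{2\rho^2}.$$

Summing over responses, from the last call to the first, gives $|F|\le e^{2n\rho^2}\le e^{2k}$ on the disc.

By Cauchy's estimates, $F$ differs on $[-a,a]$ from its Taylor polynomial of degree $k$ by at most $e^{2k}\sum_{l>k}e^{-4l}\le e^{-k}/2$. So changing the prior of one coordinate from $\nu_0$ to $\nu_1$ changes the probability of the event by at most $e^{-k}$.

Change the coordinates one at a time, and average over the internal randomness. The output laws under $\nu_0^{\otimes m}$ and $\nu_1^{\otimes m}$ are then within $me^{-k}\le\varepsilon$ of each other. By accuracy, the two corresponding mixtures of $(\mu^*)^{\otimes S}$ are within $3\varepsilon$ of each other.

**The targets are distinguishable.** Let $Y$ be the sum of all $mS$ signs, and let $\omega=\arctan(1/\sqrt{mS})$. Under target mixture $j$,

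$$\mathbb Ee^{\mathrm i\omega Y}=(\cos\omega)^{mS}\left[\mathbb E_{\nu_j}\Big(1+\frac{\mathrm i\min\{t,0\}}{\sqrt{mS}}\Big)^S\right]^m=(\cos\omega)^{mS}\exp\Big(\mathrm i\sqrt{mS}\,w_j+O(a^2S)\Big).$$

The second equality holds because the expression in square brackets is $1+\mathrm i\sqrt{S/m}\,w_j+O(a^2S/m)$.

We have $(\cos\omega)^{mS}\ge e^{-1/2}$. Moreover, $a^2S=O(k^2\varepsilon^2/m)=o(\varepsilon)$ as $\varepsilon\to0$, uniformly in $m$ and $S$. By (C.1), the two characteristic functions differ by at least $50\varepsilon$ when $\varepsilon_0$ is small. A total variation distance of $3\varepsilon$ permits a difference of at most $6\varepsilon$, which is a contradiction. Therefore

$$n>\frac k{\rho^2}\ge\frac{c\,mS}{\varepsilon^2\log(m/\varepsilon)}.$$

**Expected cost.** Suppose the expected number of calls is at most $N$ on every instance. Stop the algorithm if it would exceed $N/\varepsilon$ calls. By Markov's inequality, the stopped algorithm is $(S,2\varepsilon)$-accurate. Applying the worst-case bound at accuracy $2\varepsilon$, and decreasing $c$ and $\varepsilon_0$, proves the second claim. ∎
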